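\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\diff}{\mathrm{d}}

\title{On the Dynamics of Attention Lock-In:\\ Exponential, Doubly Exponential, or Forever}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Attention models trained on text have been observed to attend first to frequent words, and later to rarer words that predict the label better. We determine how long this handover takes once the frequent words saturate the softmax. The answer depends on the number $D$ of trainable factors whose product gives the attention scores. Under an explicit local condition on the corpus and the classifier, gradient flow leaves the words of frequency $\pi$ untrained for a time $\exp(\Theta(1/\pi))$ if $D=1$, for a time $\exp\exp(\Theta(1/\pi))$ if $D=2$, and forever if $D\ge3$. We prove that training enters this state from the standard initialization, on a task where a single word determines the label and which uniform attention learns in time $O(1/\pi)$. In particular, a model with a trainable query and one trainable projection never learns this task, even with all of its parameters trained. For the simplest version of the task we obtain the exact exponents and a sharp threshold between linear and exponential training time.
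\end{abstract}

\section{Introduction}
Attention is meant to find the words that matter in a sentence. \citet{Lu2021} gave an early account of why training achieves this. In a task where one topic word determines the label and all other words are rare and uninformative, they showed that the score and the embedding of the topic word drive each other upward. Treating the other words as frozen, they proved that a model with a fixed query and a fixed linear classifier ends up attending to the topic words.

They also asked what happens on real text, where frequent words carry some information about the label. Their experiments suggested a favourable picture. A frequent but impure word, such as \texttt{best}, takes the attention first, and a rare but pure word, such as \texttt{powerful}, takes over later. A topic word may be suppressed early on, but only briefly. Training the query changes little. This picture has two open ends: whether the handover must happen, and how long it takes.

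We show that it can take extremely long, and that it need not happen at all. The deciding quantity is the number $D$ of trainable factors in the scores. A fixed query gives $D=1$, a trainable query gives $D=2$, and each trainable projection between the query and the keys adds one. All of these models represent the same functions. We add two frequent, impure \emph{cue words} to the task of \citet{Lu2021}. With $K$ topic words per topic, and on one side of an explicit threshold, the time needed to learn the task is as follows.
\begin{center}
\begin{tabular}{ll}
\hline
Trainable part of the attention & Training time\\
\hline
none (word averaging) & $O(K)$\\
keys ($D=1$) & at least $\exp(cK)$\\
keys and query ($D=2$) & at least $\exp\exp(cK)$\\
keys, query and projections ($D\ge3$) & infinite\\
\hline
\end{tabular}
\end{center}
These bounds hold for gradient flow from the standard initialization, with all keys and embeddings trained together. They persist under small perturbations of the initialization and on finite training sets. The last row also holds with a trainable classifier.

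The three regimes come from a general theorem that allows any corpus and any smooth classifier satisfying a local condition (Theorem~\ref{thm:general}). Theorem~\ref{thm:init} shows that training on the cue task reaches this condition. Theorem~\ref{thm:exact} gives exact exponents and shows that the threshold is sharp. The proofs are in the Appendix.

\section{Related Works}
Several analyses of attention training identify conditions under which the informative tokens are selected \citep{Lu2021,Tian2023,Wu2025}. \citet{Varre2026} show that training scores and values together drives a softmax toward a one-hot vector. \citet{Tarzanagh2023} show that attention can converge to tokens that are only locally optimal when the values are fixed. With trainable values, a neglected token can improve its value and win the attention back. Our question is whether it receives enough gradient to do so.

That a dominant feature can deprive others of gradient is known as gradient starvation \citep{Pezeshki2021}. For attention, \citet{Zhao2026} bound the gradient of a token's score by its attention weight. Such an instantaneous bound does not determine the training time, which depends on how the weight evolves. \citet{Zucchet2025} estimate the initial plateau of sparse attention and find it polynomial in the problem size. \citet{Chen2026} use stagewise linearization on Markov data to describe a focus on frequent tokens followed by its dilution. Exponential lower bounds caused by a softmax are known for policy gradient \citep{Li2021}.

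Closest to our use of $D$, \citet{Vashisht2026} observe that factorizing the query--key product acts as a growing learning rate, and show that faster query--key learning sharpens attention on the relevant tokens. We show that this acceleration can also exclude the relevant tokens permanently. We are not aware of an earlier result in which the number of factors decides whether a task is learned.

Two of our tools come from the theory of deep linear and homogeneous networks. Lemma~\ref{lem:keys} is a version of the end-to-end dynamics of \citet{Arora2018} for unbalanced initializations. It uses the conservation law of \citet{Arora2018} and \citet{Du2018}, and the rank-one alignment argument of \citet{Ji2019}. The decay rate $1/(t\log^{2-2/D}t)$ behind our estimates is the one that \citet{Lyu2020} found for the loss of $D$-homogeneous networks. Here it governs the attention left to the rare words, and what matters is whether it is integrable.

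\section{Problem Setup}
\noindent{\bf Learning Task}
A corpus is a distribution of pairs $(\chi,y)$, where $\chi$ is a bag of at most $M$ words from a finite vocabulary and $y$ is one of finitely many labels. It may be the empirical distribution of a training set. Let $n_w$ be the number of occurrences of $w$ in $\chi$, and let $\pi_w=\E n_w>0$. The vocabulary is split into a set $\cF$ of frequent words and a set $\cR$ of rare words, and every sentence contains words of both kinds. We write $\pi_+$ and $\pi_-$ for the largest and smallest $\pi_w$ over $\cR$.

Our main example is the \emph{cue task}. The label $y\in\{\pm1\}$ is uniform. Each label has its own $K$ topic words and its own cue word, and there is a dictionary of $N\ge K$ non-topic words. A sentence has type $i=1$ or $i=2$ with equal probability. Given $y$ and $i$, it consists of the following independent draws:
\begin{itemize}
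\item $l_i\ge1$ uniform topic words of the label $y$;
\item $ml_i$ uniform non-topic words, where $m\ge0$ (the dictionary is dropped if $m=0$);
\item $j_i\in\{1,2\}$ cue words, each equal to the cue of $y$ with probability $p_i\in[\frac12,1)$ and to the other cue otherwise.
\end{itemize}
The two cues form $\cF$. We assume that $\max(j_1,j_2)=2$ and that the ratios $R_i=l_i/j_i$ satisfy $R_1>R_2$, so that cues are sparser in type $1$. The number
\[
\beta_i=j_i\log\frac{p_i}{1-p_i}
\]
is the log-odds that unanimous cues are right in a sentence of type $i$. When $l_1=l_2=1$, this is the two-topic task of \citet{Lu2021} with one or two cues added to each sentence. Any single topic word still determines the label.

\smallskip\noindent{\bf Attention Model}
Each word has an embedding $v_w\in\mathbb R^d$ and a score $s_w$. The context vector and the loss are
\[
\bar v(\chi)=\frac{\sum_w n_we^{s_w}v_w}{\sum_w n_we^{s_w}},\qquad L=\E\,\ell(\bar v(\chi),y;U).
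\]
The smooth function $\ell\ge0$ includes the classifier, whose trainable parameters, if any, are $U$. The vector of scores is a product of $D$ trainable factors,
\[
s=W_DW_{D-1}\cdots W_1,
\]
where $W_1$ is a column vector. For $D\ge2$, $W_1$ is the query, the rows of $W_D$ are the keys, and the other factors are projections. For $D=1$ the scores are trained directly, which is equivalent to training keys against a fixed unit query. All trainable parameters follow the gradient flow of $L$, which exists for all time because $L\ge0$. We let $B$ bound the initial operator norms of the $W_j$.

On the cue task we use $\ell=\log(1+\exp(-yU^\top\bar v))$. A \emph{fixed classifier} means $d=1$ and $U=1$. In a \emph{standard initialization}, all embeddings and $W_D$ are zero, so the model starts by averaging words. The other parameters are arbitrary, subject to $U\ne0$ and $W_{D-1}\cdots W_1\ne0$.

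\smallskip\noindent{\bf Problem Statement}
Suppose that the frequent words take the attention first. We ask how long it takes for the rare words to be trained, and how this time depends on their frequency and on $D$.

\section{Theoretical Analysis}\label{sec:analysis}
We first describe the effect of the factorization. Let $G=-\nabla_sL$, and define
\[
Q=\|s\|^{1/D},\qquad P=Q^{D-1},\qquad k=s/P .
\]
One may think of $k_w$ as an effective scalar key and of $P$ as the norm of the effective query.

\begin{lemma}\label{lem:keys}
The scores satisfy $\dot s=HG$ for a positive semidefinite matrix $H$. There are constants $Q_1\ge1$ and $C$, depending only on $B$ and $D$, such that whenever $Q\ge Q_1$,
\[
H\succeq\tfrac12P^2I\qquad\text{and}\qquad\|\dot k-PG\|\le CQ^{-2}P\|G\| .
\]
\end{lemma}

Next consider the model that sees only the frequent words. Let $\bar s$ be the mean of their scores and let $\rho=(s_w-\bar s)_{w\in\cF}$, a vector in the zero-sum subspace. Put $\psi=((v_w)_{w\in\cF},U)$ and $\theta=(\psi,\rho)$, and define
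\[
Z_0=\sum_{w\in\cF}n_we^{\rho_w},\qquad \bar v_0=\frac1{Z_0}\sum_{w\in\cF}n_we^{\rho_w}v_w,\qquad L_0(\theta)=\E\,\ell(\bar v_0,y;U).
\]
Fix a point $\theta^*$ and let $L^*=L_0(\theta^*)$. With $h=-\nabla_{\bar v}\ell(\bar v_0,y;U)$ and everything evaluated at $\theta^*$, each rare word has two statistics:
\[
\lambda_w=\frac1{\pi_w}\E\Big[\frac{n_w\,\bar v_0^\top h}{Z_0}\Big],\qquad g_w=\frac1{\pi_w}\E\Big[\frac{n_w\,h}{Z_0}\Big].
\]

\begin{assumption}\label{ass:lock}
There are constants $\lambda,r_0>0$ such that:
\begin{enumerate}
\item[(a)] on the ball $\|\theta-\theta^*\|\le r_0$, we have $0\le\lambda(L_0-L^*)\le\|\nabla L_0\|^2$ and $\nabla^2_\rho L_0\succeq\lambda I$;
\item[(b)] $\lambda_w\ge\lambda$ for every rare word $w$.
\end{enumerate}
\end{assumption}

We then call $\theta^*$ a \emph{locking point}. It is \emph{nondegenerate} if also $\nabla^2L_0\succeq\lambda I$ on the ball. Part (a) says that $\theta^*$ is a regular local minimum of $L_0$, and it allows the flat directions created by a trainable classifier. For part (b), note that a word with zero embedding only shrinks the context vector. The condition says that this raises the loss on average. It can hold for a word that predicts the label perfectly, because the usefulness of a word is measured by $g_w$ and not by $\lambda_w$.

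We say that the model is \emph{$r$-locked} if
\[
\|\theta-\theta^*\|<r,\qquad\text{and}\qquad \|v_w\|<r,\quad e^{s_w-\bar s}<r\quad\text{for all }w\in\cR .
\]

\begin{theorem}\label{thm:general}
Let $\theta^*$ be a locking point, nondegenerate if $D\le2$. For every sufficiently small $r>0$ there are $\delta,c>0$ with the following property. Suppose that at some time $t_0$,
\begin{equation}\label{eq:entry}
\|\theta-\theta^*\|\le\delta,\qquad \bar s\ge1/\delta,\qquad \max_{w\in\cR}\|v_w\|\le\delta,\qquad \sum_{w\in\cR}s_w^2\le\delta^2 .
\end{equation}
Let $[t_0,t_0+T)$ be the longest interval on which the model stays $r$-locked. Then $L>L^*$ on this interval, and:
\begin{enumerate}
\item[(i)] if $D=1$, then $T\ge c\exp(c/\pi_+)$;
\item[(ii)] if $D=2$, then $T\ge c\exp\exp(c/\pi_+)$;
\item[(iii)] if $D\ge3$, then $T=\infty$, $L\to L^*$, and the attention on every rare word tends to zero.
\end{enumerate}
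Conversely, if some rare word has $\|g_w\|\ge\lambda$, then $T\le\exp(C/\pi_-)$ for $D=1$ and $T\le\exp\exp(C/\pi_-)$ for $D=2$.

The constants depend only on $r,\lambda,r_0,M,D,B,|\cF|,\ell$ and a bound on $\|\theta^*\|$, except that $C$ also depends on $\bar s(t_0)$. None of them depends on the number of rare words.
\end{theorem}

An informal calculation explains the three cases. Let $x$ be the score gap between frequent and rare words, so that the rare words receive attention of order $e^{-x}$. This attention raises the loss, and the gap therefore widens at the rate $\dot x\approx P^2e^{-x}\approx x^{2-2/D}e^{-x}$. Reaching a gap $x$ takes time roughly $e^x$. By then, the embedding of a word of frequency $\pi$ has moved by about
\[
\pi\int e^{-x}\,\diff t\approx\pi\int^x\frac{\diff u}{u^{2-2/D}} .
\]
This is $\pi x$ for $D=1$, it is $\pi\log x$ for $D=2$, and it is bounded for $D\ge3$. The proof has to show that this picture survives when all the rare words move and compete for the remaining attention.

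Theorem~\ref{thm:general} is local. The next result shows that ordinary training produces its hypothesis.

\begin{theorem}\label{thm:init}
Consider the cue task with $\beta_1>\beta_2$. The classifier is fixed if $D\le2$, and either fixed or trainable if $D\ge3$. Fix a standard initialization. There are positive constants $c,C,\delta,t_0,K_0$, independent of $K$ and $N$, such that the following holds for all $N\ge K\ge K_0$ and every initial point within Euclidean distance $\delta$ of the standard one. Let
\[
T_1=\exp(cK),\qquad T_2=\exp\exp(cK),\qquad T_D=\infty\quad(D\ge3).
\]
For $t_0\le t<T_D$, the cues receive at least $99\%$ of the attention in every sentence, every sentence whose cues are all wrong is misclassified, and $L\ge c$. If $D\ge3$, the attention on the topic words tends to zero.

The same holds with probability at least $1-\iota$ when the model is trained on at least $CN\log(N/\iota)$ independent samples.
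\end{theorem}

When $l_1=l_2=1$, the condition $\beta_1>\beta_2$ says that a lone cue is stronger evidence than two agreeing cues. It can also hold when every cue is equally reliable. If $p_1=p_2>\frac12$, $(l_1,j_1)=(3,2)$ and $(l_2,j_2)=(1,1)$, then $\beta_1=2\beta_2$, and lock-in occurs however weak the cues are.

The failure is caused by training the attention, since the task is easy without it.

\begin{lemma}\label{lem:avg}
On the cue task, or any training set drawn from it, fix the classifier, keep all scores at zero, and train the embeddings from zero. For $0<\epsilon<1$, we have $L\le\epsilon$ at time $2KM^2\epsilon^{-1}\log^2(2/\epsilon)$.
\end{lemma}

When there are no non-topic words, we can follow training through the handover. Let $\xi\in\{-1,0,1\}$ be the number of right cues minus the number of wrong cues in a sentence, divided by $j_i$. Let $R$ be the ratio $R_i$ of its type, and let $\sigma(z)=1/(1+e^{-z})$. Let $V^*$ minimize $\E\log(1+e^{-\xi V})$, and put
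\[
b^*=V^*\,\frac{\E[\sigma(-\xi V^*)R\,\xi]}{\E[\sigma(-\xi V^*)R]} .
\]

\begin{theorem}\label{thm:exact}
Consider the cue task with $m=0$ and $\beta_1\ne\beta_2$, a fixed classifier, and the standard initialization, with a unit query if $D=2$. Fix $0<\epsilon<\E\log(1+e^{-\xi V^*})$, and let $T_\epsilon$ be the first time at which $L\le\epsilon$. Then $b^*$ has the sign of $\beta_1-\beta_2$, and as $K\to\infty$:
\begin{enumerate}
\item[(i)] if $\beta_1<\beta_2$ and $D\le2$, then $T_\epsilon=O(K)$;
\item[(ii)] if $\beta_1>\beta_2$ and $D=1$, then $\log T_\epsilon=(\tfrac12+o(1))(b^*)^2K$;
\item[(iii)] if $\beta_1>\beta_2$ and $D=2$, then $\log\log T_\epsilon=(\sqrt2+o(1))(b^*)^2K$.
\end{enumerate}
\end{theorem}

For example, $l_1=l_2=1$, $p_1=7/8$ and $p_2=1/2$ give $V^*=\log3$ and $b^*=(\log3)/9$.

The proof eliminates time between score and embedding, as \citet{Lu2021} do. In their task, a topic word with little attention and an embedding of size $b$ has a score close to $b^2/2$. During lock-in with $D=1$, the score is instead close to $b^2/2-b^*b$, so it falls until $b$ reaches $b^*$. Each topic word loses only $(b^*)^2/2$. However, the scores sum to zero, and the losses of all $2K$ topic words are credited to the two cues. This creates a gap of order $K$ inside an exponential.

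In summary, a locking point holds the rare words for an exponential, doubly exponential or infinite time according to $D$, and training from the standard initialization reaches such a point on a task that word averaging learns quickly.

\section{Conclusion}
We studied the passage of attention from frequent words to pure words. Once frequent words saturate the softmax, the gradient that trains a rare word's embedding also widens the score gap that excludes it. Each trainable factor in the scores speeds up the second effect, and with three factors the rare words receive only a finite amount of gradient over all of training. Models that represent the same functions can therefore differ in whether they ever learn a task.

Our results concern gradient flow for one attention head with separate keys and embeddings. They do not cover large or stochastic steps, weight decay, or adaptive optimizers, any of which may release the lock. Which of them do so, and how often Assumption~\ref{ass:lock} holds on real corpora, remain open.

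\appendix
\section{Proofs of the results in Section~\ref{sec:analysis}}
The positive constants $c$ and $C$ may change from line to line. Matrix norms are operator norms.

\begin{proof}[Proof of Lemma~\ref{lem:keys}]
Let $X_j=W_D\cdots W_{j+1}$ and $q_j=W_{j-1}\cdots W_1$, with $X_D=I$, $X_0=s$ and $q_1=1$. Then $\dot W_j=X_j^\top Gq_j^\top$, so
\begin{equation}\label{eq:H}
\dot s=HG,\qquad H=\sum_{j=1}^D\|q_j\|^2X_jX_j^\top\succeq\|q_D\|^2I .
\end{equation}
For $D=1$ we have $H=I$ and $k=s$, and the claim is immediate. Let $D\ge2$, $\nu=\|W_1\|$ and $S_j=W_jW_j^\top$. Since $W_{j+1}^\top\dot W_{j+1}=\dot W_jW_j^\top$, the matrix $W_{j+1}^\top W_{j+1}-S_j$ is constant in time, and hence $O(1)$. By Weyl's inequality and induction, the top eigenvalue of each $S_j$ is $\nu^2+O(1)$ and the others are $O(1)$. In particular, $S_D=\nu^2uu^\top+O(1)$ for a unit vector $u$, and $\nu$ is large whenever $Q$ is large.

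For $\nu\ge1$ and $1\le n<D$,
\[
W_{j+1}S_j^nW_{j+1}^\top=W_{j+1}\big(W_{j+1}^\top W_{j+1}+O(1)\big)^nW_{j+1}^\top=S_{j+1}^{n+1}+O(\nu^{2n}).
\]
Iterating gives $X_jX_j^\top=\nu^{2(D-j)}(uu^\top+O(\nu^{-2}))$ for $0\le j<D$. The same argument for the shorter products gives $\|q_j\|^2=\nu^{2j-2}(1+O(\nu^{-2}))$. For large $\nu$, the case $j=0$ yields $Q=\nu(1+O(\nu^{-2}))$ and $\hat s\hat s^\top=uu^\top+O(\nu^{-2})$, where $\hat s=s/\|s\|$. Therefore
\[
H=P^2\big(I+(D-1)\hat s\hat s^\top+O(Q^{-2})\big).
\]
The Jacobian of $s\mapsto k$ is $P^{-1}(I-(1-1/D)\hat s\hat s^\top)=P^{-1}(I+(D-1)\hat s\hat s^\top)^{-1}$. Both claims follow. These estimates also give, at all times,
\begin{equation}\label{eq:WD}
\|W_D\|\le C(1+\|s\|).
\end{equation}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
We write $o(1)$ for quantities that tend to zero with $\delta$, uniformly in time and in the corpus. We first fix $r$ small and then take $\delta$ small. We work on the longest interval starting at $t_0$ on which the model is $r$-locked and $Q>Q_1$. Step 3 shows that the second requirement never ends the interval. All integrals start at $t_0$.

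\smallskip\noindent\emph{Step 1: local expansions.}
For $w\in\cR$ let $\alpha_w=\pi_we^{s_w-\bar s}$, and let $A=\sum_{w\in\cR}\alpha_w$. In every sentence $Z_0\ge c$, the quantity $\varepsilon=Z_0^{-1}\sum_{w\in\cR}n_we^{s_w-\bar s}$ is $O(r)$, and
\[
\bar v-\bar v_0=\sum_{w\in\cR}a_w(v_w-\bar v_0),\qquad a_w=\frac{n_we^{s_w-\bar s}}{Z_0(1+\varepsilon)} .
\]
This difference and its derivative in $\theta$ are $O(\varepsilon)$, and $\E\varepsilon\le CA$. Also, $\dot v_w=-\E[a_w\nabla_{\bar v}\ell]$ and $G_w=-\E[a_w(v_w-\bar v)^\top\nabla_{\bar v}\ell]$. Taylor expansion therefore gives, for $w\in\cR$,
\begin{align}
&G_w=-\alpha_w(\lambda_w+O(r)),&&\dot v_w=\alpha_w(g_w+O(r)),\label{eq:rare}\\
&L-L_0(\theta)=\sum_{w\in\cR}\alpha_w(\lambda_w+O(r)),&&\|\nabla_\theta L-\nabla L_0\|\le CA .\label{eq:loss}
\end{align}
Here $\lambda\le\lambda_w\le C$ and $\|g_w\|\le C$. We take $r$ so small that each $O(r)$ term is at most $\lambda/2$. A common shift of the scores does not change $L$, so $\sum_wG_w=0$. Hence
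\begin{equation}\label{eq:GF}
cA\le\sum_{w\in\cF}G_w\le CA,\qquad\text{and so}\qquad\|G\|\ge cA .
\end{equation}
Let $E=L-L^*$ and $E_0=L_0(\theta)-L^*\ge0$. By \eqref{eq:loss},
\begin{equation}\label{eq:E}
E_0+cA\le E\le E_0+CA .
\end{equation}
Thus $E>0$. Moreover, $E$ is nonincreasing and $E(t_0)=o(1)$. Put $\Lambda=\log(1/E)$, so that $1/\Lambda(t_0)=o(1)$.

\smallskip\noindent\emph{Step 2: a gradient inequality.}
Since $\sum_{w\in\cR}\pi_w\ge1$, we have $A\ge e^{-2\|s\|}$. With \eqref{eq:E}, this gives
\begin{equation}\label{eq:QL}
\Lambda\le CQ^D,\qquad P\ge c\Lambda^{1-1/D}.
\end{equation}
Let $\Gamma=(-\dot E)^{1/2}$. By Lemma~\ref{lem:keys}, $\Gamma^2\ge\|\nabla_\psi L\|^2+\frac12P^2\|G\|^2$, so $\Gamma\ge cP\|G\|\ge cPA$. Since $\|\nabla_\rho L\|\le\|G\|$, Assumption~\ref{ass:lock}(a) and \eqref{eq:loss} give
\[
\sqrt{E_0}\le C\|\nabla L_0\|\le C(\Gamma+A)\le C\Gamma .
\]
By \eqref{eq:E}, either $E_0\ge E/2$ or $A\ge cE$. In the first case $\Gamma\ge c\sqrt E\ge cE\Lambda$, and in the second $\Gamma\ge cPE$. In both cases,
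\begin{equation}\label{eq:KL}
\Gamma\ge cE\Lambda^{1-1/D}.
\end{equation}
As $\dot\Lambda=\Gamma^2/E$, we have $\Gamma=(E/\Gamma)\dot\Lambda\le C\Lambda^{1/D-1}\dot\Lambda$. Consequently
\begin{equation}\label{eq:length}
P\|G\|\le C\Lambda^{1/D-1}\dot\Lambda,\qquad \|G\|\le C\Lambda^{2/D-2}\dot\Lambda .
\end{equation}

\smallskip\noindent\emph{Step 3: the scores stay separated.}
By Lemma~\ref{lem:keys}, \eqref{eq:QL} and \eqref{eq:length},
\begin{equation}\label{eq:err}
\int\|\dot k-PG\|\,\diff t\le C\int\Lambda^{-1-1/D}\,\diff\Lambda=o(1).
\end{equation}
Let $\bar k=\bar s/P$. At time $t_0$ we have $\|s\|\le C\bar s$, so $\bar k(t_0)\ge c\delta^{-1/D}$, while $|k_w(t_0)|\le\delta$ for $w\in\cR$. The signs in \eqref{eq:rare} and \eqref{eq:GF}, together with \eqref{eq:err}, give $\bar k\ge c\delta^{-1/D}-o(1)$ and $k_w\le o(1)$ throughout. Both $Q=\|k\|\ge\bar k$ and $\bar s-s_w=P(\bar k-k_w)$ are therefore at least $c\delta^{-1/D}-o(1)$. So the interval can end only if $\|\theta-\theta^*\|$ or some $\|v_w\|$ with $w\in\cR$ reaches $r$.

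\smallskip\noindent\emph{Step 4: the case $D\ge3$.}
Now $2/D-2<-1$, so \eqref{eq:length} gives $\int\|G\|\,\diff t=o(1)$. Since $\|\dot v_w\|\le CA\le C\|G\|$, all rare embeddings remain $o(1)$.

It remains to control $\theta$. By Assumption~\ref{ass:lock}(a) and the implicit function theorem, $L_0(\psi,\cdot)$ has a unique local minimizer $\hat\rho(\psi)$ near $\rho^*$ for $\psi$ in a fixed neighbourhood of $\psi^*$. The map $\hat\rho$ is smooth, and
\begin{equation}\label{eq:rho}
\|\rho-\hat\rho(\psi)\|\le C\min\big(\|\nabla_\rho L_0\|,\sqrt{E_0}\big).
\end{equation}
The function $F(\psi)=L_0(\psi,\hat\rho(\psi))-L^*$ satisfies $\lambda F\le\|\nabla F\|^2\le CF$ when $r$ is small. The first inequality is Assumption~\ref{ass:lock}(a). The second holds because $F$ is nonnegative with bounded Hessian. Write $\dot\psi=-\nabla F+\zeta$. By \eqref{eq:loss}, \eqref{eq:GF} and \eqref{eq:rho}, $\|\zeta\|\le C(\|\nabla_\rho L_0\|+A)\le C\|G\|$. The function $\sqrt F$ is Lipschitz, and for almost every $t$,
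\[
\frac{\diff}{\diff t}\sqrt F\le-c\|\nabla F\|+C\|\zeta\| .
\]
Hence $\int\|\dot\psi\|\,\diff t\le C\sqrt{F(\psi(t_0))}+C\int\|G\|\,\diff t=o(1)$. With \eqref{eq:rho} and $E_0\le E(t_0)$, this gives $\|\theta-\theta^*\|=o(1)$. Thus $T=\infty$. By \eqref{eq:KL}, $\dot E\le-cE^2$, so $E\to0$ and $A\to0$. This proves (iii).

\smallskip\noindent\emph{Step 5: how the rare words share the gradient.}
From now on $D\le2$. Nondegeneracy gives $\|\theta-\theta^*\|^2\le CE_0=o(1)$, so only a rare embedding can end the interval. Define
\[
Y=\int PA\,\diff t,\qquad J_w=\int P\alpha_w\,\diff t .
\]
By \eqref{eq:GF} and \eqref{eq:length}, $Y\le C\Lambda^{1/D}$. By \eqref{eq:rare} and \eqref{eq:err}, for each $w\in\cR$,
\begin{equation}\label{eq:Jk}
cJ_w-o(1)\le-k_w\le CJ_w+o(1).
\end{equation}
We have $1\le\sum_{w\in\cR}\pi_w\le M$, and the $k_w$ are ordered like the $s_w$. So a rare word with the smallest $k_w$ has $\alpha_w\le\pi_+A$, and one with the largest $k_w$ has $\alpha_w\ge\pi_-A/M$. The derivative of $\min_{\cR}k_w$ equals, almost everywhere, the derivative of a minimizing coordinate, and likewise for the maximum. Integrating with \eqref{eq:rare} and \eqref{eq:err} gives
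\[
-C\pi_+Y-o(1)\le k_w\le-c\pi_-Y+o(1)\qquad\text{for all }w\in\cR .
\]
By \eqref{eq:Jk}, every rare word therefore satisfies
\begin{equation}\label{eq:J}
c\pi_-Y-o(1)\le J_w\le C\pi_+Y+o(1).
\end{equation}

\smallskip\noindent\emph{Step 6: lower bounds on $T$.}
For $D=1$ we have $\int\alpha_w\,\diff t=J_w\le C\pi_+\Lambda+o(1)$. For $D=2$, we use \eqref{eq:QL}, integration by parts and \eqref{eq:J}:
\[
\int\alpha_w\,\diff t\le C\int\Lambda^{-1/2}\,\diff J_w=C\Big(J_w\Lambda^{-1/2}+\frac12\int J_w\Lambda^{-3/2}\,\diff\Lambda\Big)\le C\pi_+\log\Lambda+o(1).
\]
Let $\Lambda_1=c'/\pi_+$ if $D=1$ and $\Lambda_1=\exp(c'/\pi_+)$ if $D=2$, where $c'$ is a small multiple of $r$. While $\Lambda\le\Lambda_1$, every rare embedding has norm at most $r/2$. Once $\Lambda\ge\Lambda_1$, its speed is at most $CA\le Ce^{-\Lambda_1}$. Hence $T\ge ce^{\Lambda_1}$, which proves (i) and (ii).

\smallskip\noindent\emph{Step 7: upper bounds on $T$.}
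Let $\|g_w\|\ge\lambda$. By \eqref{eq:rare}, the component of $v_w$ along $g_w$ grows at rate at least $\lambda\alpha_w/2$. So $\int\alpha_w\,\diff t\le C$ while the model is locked.

Let $Q_0=Q(t_0)$. By \eqref{eq:rare}, \eqref{eq:GF} and \eqref{eq:err}, both $\bar k$ and the norm of the rare part of $k$ are at most $Q_0+1+CY$. The frequent coordinates of $k$ are within $C$ of $\bar k$. Hence $Q\le C(Q_0+Y)$. For $D=1$, \eqref{eq:J} gives $Y\le C/\pi_-$. For $D=2$, integration by parts and \eqref{eq:J} give
\[
C\ge\int\frac{\diff J_w}{Q}\ge c\int\frac{J_w\,\diff Y}{(Q_0+Y)^2}\ge c\pi_-\big(\log(1+Y/Q_0)-1\big)-C,
\]
so $Y\le Q_0\exp(C/\pi_-)$. Finally, $\dot E\le-cE^2$ and \eqref{eq:QL} imply $t-t_0\le Ce^{\Lambda}\le C\exp(CQ^D)$. The two upper bounds follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:init}]
We first study an auxiliary flow in which the rare words are held at zero. We then compare it with the true flow over a bounded time.

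\smallskip\noindent\emph{Step 1: the auxiliary flow.}
Hold the rare embeddings and the rare rows of $W_D$ at zero, and train the other parameters on the population loss from the standard initialization. This flow does not depend on $K$ or $N$. By the symmetry between the labels, the two cues keep a common score $x$ and opposite embeddings $\pm v$, where $v$ belongs to the cue of $y=1$. With $V=U^\top v$, the loss is
\[
\Phi(V,x)=\phi_1(a_1V)+\phi_2(a_2V),\qquad a_i=\frac1{1+(m+1)R_ie^{-x}},
\]
where $\phi_i(z)=\frac12\E[\log(1+e^{-\xi z})\mid i]$. Note that $a_1<a_2$. Each $\phi_i$ is coercive, has a positive second derivative, and is minimized at $\beta_i$. Hence the minimizer $V^*$ of $\phi_1+\phi_2$ lies in $(\beta_2,\beta_1)$, and $V^*>0$. Let $L^*$ be the minimum value.

The flow has the form $\dot V=-\mu_1\partial_V\Phi$, $\dot x=-\mu_2\partial_x\Phi$, with continuous $\mu_i(t)\ge0$. For a fixed classifier, $\mu_1=\frac12$. For a trainable one, $U$ and $v$ stay on the line through $U(0)$, the quantity $\|U\|^2-2\|v\|^2$ is conserved, and $\mu_1=\frac12\|U\|^2+\|v\|^2\ge c$. In both cases $(v,U)$ is a continuous function of $V$. Equations \eqref{eq:H} and \eqref{eq:WD} apply with $W_D$ restricted to the cue rows. They give $\mu_2\ge\frac12\|q_D\|^2$ and $\|q_D\|\ge c|x|/(1+|x|)$. So $\mu_2(0)>0$, and $\mu_2$ is bounded away from zero whenever $x$ is.

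\smallskip\noindent\emph{Step 2: $x\to\infty$ and $V\to V^*$.}
Let $\gamma_i=-\phi_i'(a_iV)$, which has the sign of $\beta_i-a_iV$. Then
\[
-\partial_V\Phi=a_1\gamma_1+a_2\gamma_2,\qquad-\partial_x\Phi=V\big[(1-a_2)(-\partial_V\Phi)+(a_2-a_1)a_1\gamma_1\big].
\]
If $V\le0$, then $-\partial_V\Phi>0$. Hence $V>0$ for all $t>0$. If $V>0$ and $\gamma_1\le0$, then $a_2V>a_1V\ge\beta_1>\beta_2$, so $\gamma_2<0$ and $-\partial_V\Phi<0$. It follows that
\begin{equation}\label{eq:sign}
V>0\ \text{ and }\ \partial_V\Phi\le0\quad\Longrightarrow\quad\partial_x\Phi<0 .
\end{equation}
Thus $\Phi$ has no critical point. By the envelope theorem, $\underline\Phi(x)=\min_V\Phi(V,x)$ is strictly decreasing, and its limit as $x\to\infty$ is $L^*$.

By \eqref{eq:sign}, $x$ becomes positive immediately and does not decrease before the first time $t_1$ at which $\partial_V\Phi=0$. If this time is finite, then for $t\ge t_1$,
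\[
\underline\Phi(x(t))\le\Phi(V(t),x(t))\le\Phi(V(t_1),x(t_1))=\underline\Phi(x(t_1)),
\]
so $x(t)\ge x(t_1)$. In either case, $x$ is eventually bounded below by a positive constant, and so are $\mu_1$ and $\mu_2$. Also $V$ is bounded, because $\Phi$ is nonincreasing and the $\phi_i$ are coercive.

Since $\Phi\ge0$, we have $\nabla\Phi\to0$ along some sequence of times tending to infinity. There are no critical points, so $x\to\infty$ and $V\to V^*$ along this sequence. By monotonicity, $\Phi\to L^*$ along the whole trajectory. Since $\underline\Phi>L^*$ is decreasing, this forces $x\to\infty$, and then $V\to V^*$. Thus $\theta$ converges to a point $\theta^*$ with $\rho=0$.

\smallskip\noindent\emph{Step 3: $\theta^*$ is a locking point.}
Let $V_+$ and $V_-$ be the logits of the two cues, and write $\rho=(\tau,-\tau)$. A sentence has at most two cues, so $U^\top\bar v_0$ takes one of the three values
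\[
V_+,\qquad V_-,\qquad V_0=\frac{e^\tau V_++e^{-\tau}V_-}{e^\tau+e^{-\tau}} .
\]
Each case occurs with both labels. Hence $L_0$ is a sum of three functions with positive second derivatives, one for each value. They are minimized at the log-odds of the label in the three cases, namely $V^*$, $-V^*$ and $0$. These are the values taken at $\theta^*$.

At $\theta^*$ we have $U\ne0$ and $\partial_\tau V_0=V^*\ne0$. So $\theta\mapsto(V_+,V_-,V_0)$ is a submersion there, and a local diffeomorphism if the classifier is fixed. This gives Assumption~\ref{ass:lock}(a), and nondegeneracy for a fixed classifier.

For part (b), at $\theta^*$ we have $Z_0=j_i$ and $\bar v_0^\top h=\sigma(-\xi V^*)\xi V^*$. For every rare word, $\E[n_w\mid i,\xi]=\pi_wl_i/\bar l$, where $\bar l=(l_1+l_2)/2$. Let $\gamma_i^*=-\phi_i'(V^*)$. Then $\gamma_1^*=-\gamma_2^*>0$, and
\begin{equation}\label{eq:lambda}
\lambda_w=\frac{V^*}{\bar l}\,\E[\sigma(-\xi V^*)R\,\xi]=\frac{V^*}{\bar l}(R_1-R_2)\gamma_1^*>0 .
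\end{equation}
None of the constants in this step depends on $K$ or $N$.

\smallskip\noindent\emph{Step 4: finite training sets.}
Call the type, label and cue counts of a sentence its pattern. There are boundedly many patterns, and $\pi_w\ge c/N$ for each rare word. Apply Bernstein's inequality and a union bound to $CN\log(N/\iota)$ or more samples, with $C$ depending on $\delta$. With probability at least $1-\iota$, every pattern has empirical probability within $\delta$ of its true probability, and the empirical mean of $n_w$ times the indicator of each pattern is within $\delta\pi_w$ of its true mean for every rare $w$.

On this event, the three log-odds in Step 3 change by $O(\delta)$. By the submersion property, the empirical $L_0$ has a minimizer within $O(\delta)$ of $\theta^*$. At that point each $\lambda_w$ differs from \eqref{eq:lambda} by $O(\delta)$. It is therefore a locking point, nondegenerate for a fixed classifier, with constants that are uniform over all small $\delta$.

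\smallskip\noindent\emph{Step 5: the true flow.}
Fix $r$ small, and let $\delta_1$ be the constant called $\delta$ in Theorem~\ref{thm:general}. By Step 2, there is $t_0$ such that the auxiliary flow has $\|\theta-\theta^*\|<\delta_1/2$ and $x>2/\delta_1$ at time $t_0$.

Let $\Upsilon$ collect all parameters of the rare words. Consider points with $\|\Upsilon\|\le1$ whose other parameters are within distance $1$ of the auxiliary trajectory on $[0,t_0]$. There, the gradient in the parameters of a rare word $w$ is $O(\pi_w)$. Since $\pi_+\le C/K$,
\[
\|\dot\Upsilon\|\le C\Big(\sum_{w\in\cR}\pi_w^2\Big)^{1/2}\le CK^{-1/2}.
\]
Each sentence has at most $M$ words, so the gradient in the other parameters differs from the auxiliary gradient by $O(\|\Upsilon\|+\delta)$. The constants do not depend on $K$ or $N$. By Gronwall's inequality, the two flows are within $O(\delta+K^{-1/2})$ of each other up to time $t_0$.

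For small $\delta$ and large $K_0$, condition \eqref{eq:entry} thus holds with $\delta_1$, and Theorem~\ref{thm:general} applies. While the model is $r$-locked, the rare words receive attention $O(r)$. A sentence whose cues are all wrong has $yU^\top\bar v=-V^*+O(r+\delta)<0$. Such sentences have probability bounded away from zero, so $L\ge c$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:avg}]
The loss is convex in the vector $v$ of embeddings. For any $v^\circ$, we therefore have $\frac{\diff}{\diff t}\frac12\|v-v^\circ\|^2\le L(v^\circ)-L(v)$. Since the loss is nonincreasing, $L(v(t))\le L(v^\circ)+\|v^\circ\|^2/(2t)$. Let $v^\circ$ equal $yM\log(2/\epsilon)$ on the topic words of label $y$, and zero elsewhere. Then $L(v^\circ)\le\epsilon/2$ and $\|v^\circ\|^2=2KM^2\log^2(2/\epsilon)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
The point $V^*$ lies strictly between $\beta_1$ and $\beta_2$. So $V^*>0$, and $\gamma_1^*=-\phi_1'(V^*)$ has the sign of $\beta_1-\beta_2$. As in \eqref{eq:lambda}, $\E[\sigma(-\xi V^*)R\xi]=(R_1-R_2)\gamma_1^*$, which gives the sign of $b^*$. Below, constants may depend on $\epsilon$ but not on $K$.

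\smallskip\noindent\emph{Step 1: an exact relation between score and embedding.}
By symmetry, the cues have embeddings $\pm V$ and a common score, and the topic words have embeddings $\pm b$ and a common score. Let $x$ be the cue score minus the topic score. The attention on the cues is $a=1/(1+Re^{-x})$, and the margin $y\bar v$ is $f=a\xi V+(1-a)b$. Let $I=-\int_0^t\partial_xL\,\diff t$. Then
\[
\dot V=\tfrac12\E[\sigma(-f)a\xi],\qquad\dot b=\tfrac1{2K}\E[\sigma(-f)(1-a)],\qquad\dot I=\E[\sigma(-f)(1-a)(f-b)] .
\]
In particular $0<2K\dot b\le1$. Since $1-a=Re^{-x}a$,
\begin{equation}\label{eq:SEN}
\frac{\diff I}{\diff b}=2K(\bar f-b),\qquad\bar f=\frac{\E[\sigma(-f)Ra\,f]}{\E[\sigma(-f)Ra]} .
\end{equation}
Let $\omega=(1+1/K)/2$. For $D=1$ we have $\dot x=\omega\dot I$. For $D=2$, the query and the keys stay on one line. There $x=qz$, where $q$ is the query and $z$ is the cue key minus the topic key. These satisfy $\dot z=\omega q\dot I$ and $\dot q=z\dot I$, with $q(0)=1$ and $z(0)=0$. Solving gives
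\begin{equation}\label{eq:xI}
x=\omega I\quad(D=1),\qquad\qquad x=\tfrac12\sqrt\omega\,\sinh(2\sqrt\omega I)\quad(D=2).
\end{equation}

\smallskip\noindent\emph{Step 2: the largest gap determines the time.}
Let $x^*$ and $I^*$ be the suprema of $x$ and $I$ on $[0,T_\epsilon)$. On this interval $\epsilon<L\le\log2$. Each possible value of $(i,\xi)$ has a fixed positive probability, so $f\ge-C$. This implies $|\sigma(-f)f|\le C$ and $\E\sigma(-f)\ge cL\ge c$. For both types, $1-a$ is within constant factors of $\min(1,e^{-x})$. Hence $|\bar f|\le C_0$ for a constant $C_0$, and
\[
\dot b\ge cK^{-1}\min(1,e^{-x}).
\]
By \eqref{eq:SEN}, $I\le K(2C_0b-b^2)$. So $x^*$ is finite, and $x\le0$ once $b\ge2C_0$. The time spent with $b<2C_0$ is at most $CKe^{x^*}$. Afterwards $-\dot L\ge2K\dot b^2\ge c/K$, which can last for a time of at most $CK$.

When $x>0$, we have $b\le2C_0$, so $|\dot I|\le Ce^{-x}$. By \eqref{eq:xI}, $\dot x\le C(1+x)e^{-x}$. Combining the two estimates,
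\begin{equation}\label{eq:Tx}
c\,\frac{e^{x^*}-1}{1+x^*}\le T_\epsilon\le CKe^{x^*}.
\end{equation}

\smallskip\noindent\emph{Step 3: the largest gap.}
Fix a large $X$, and consider an interval $[t_1,t]\subset[0,T_\epsilon)$ on which $x\ge X$. There $0\le b\le2C_0$, and $|V|\le C$ because $f\ge-C$ for both $\xi=1$ and $\xi=-1$. Hence $\dot V=-\frac12(\phi_1+\phi_2)'(V)+O(e^{-X})$. Strong convexity on bounded sets gives $|V(t)-V^*|\le Ce^{-c(t-t_1)}+Ce^{-X}$. The same bound holds for $|\bar f-b^*|$, since $\bar f$ is a smooth function of $(V,b,e^{-x})$ that equals $b^*$ at $(V^*,b,0)$. Integrating \eqref{eq:SEN} and using $2K\dot b\le1$, we obtain
\begin{equation}\label{eq:exc}
2K\int_{b(t_1)}^{b(t)}(b_--u)\,\diff u-C_1\le I(t)-I(t_1)\le2K\int_{b(t_1)}^{b(t)}(b_+-u)\,\diff u+C_1,
\end{equation}
where $b_\pm=b^*\pm C_1e^{-X}$ and $C_1$ does not depend on $X$ or $K$. By \eqref{eq:xI}, the value of $I$ at which $x=X$ is at most a constant $I_X$ independent of $K$.

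Suppose $b^*<0$, and choose $X$ with $b_+<0$. Applying \eqref{eq:exc} from the start of each maximal interval with $x\ge X$ gives $I^*\le I_X+C_1$. So $x^*=O(1)$, and \eqref{eq:Tx} proves (i).

Suppose $b^*>0$. The same argument gives $I^*\le Kb_+^2+I_X+C_1$. For the lower bound, take $X$ so large that $b_->0$ and that $L\ge L^*-Ce^{-X}>\epsilon$ whenever $x\ge X$. Steps 2 and 5 in the proof of Theorem~\ref{thm:init} provide a time $t_1$, independent of $K$, such that $t_1<T_\epsilon$ and $I(t_1)>I_X+C_1$ for all large $K$. Also $b(t_1)\le t_1/(2K)$. As long as $b\le b_-$, the lower bound in \eqref{eq:exc} keeps $I>I_X$. Hence $x>X$, and $L$ stays bounded away from $\epsilon$. Since $T_\epsilon$ is finite, $b$ reaches $b_-$ before $T_\epsilon$, and at that moment $I\ge K(b_--b(t_1))^2$.

Letting $K\to\infty$ and then $X\to\infty$ gives $I^*/K\to(b^*)^2$. Parts (ii) and (iii) now follow from \eqref{eq:xI} and \eqref{eq:Tx}, because $\omega\to\frac12$.
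\end{proof}

\end{document}
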